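# ON THE SUPPORTS ACROSS WHICH DATA CAN BE REFLECTED

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reflection method corrects the boundary bias of a kernel estimator by adding mirror images of the observations. We study on which known compact supports $S\subset\mathbb R^d$ it can be used. For Lipschitz densities and a continuous nonnegative kernel, the infimum of the number of pseudo-observations per observation that gives density bias $O(h)$ throughout $S$ is $1/\theta(S)-1$, where $\theta(S)$ is an explicit local thickness. One measurable reflection suffices if $\theta(S)>1/2$, and none does if $\theta(S)<1/2$. We then prove that, for $d\le3$, a support with a bi-Lipschitz reflection has one that also preserves volume. This gives an area-preserving form of Ahlfors' reflection theorem. It also shows that a plane Jordan domain has a continuous reflection keeping Lipschitz densities Lipschitz across the boundary if and only if its boundary is a quasicircle. On these supports, and on Lipschitz domains of any dimension, we obtain a proper distribution function estimator with uniform bias $O(h^2)$.

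**Keywords:** Boundary effects, Reflection method, Kernel estimator, Volume-preserving map, Quasicircle.

**AMS Subject Classification:** 62G05, 62G07, 30C62, 28A75.

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ with distribution function $F$ and a density $f$ that vanishes outside a known compact set $S\subset\mathbb R^d$. The classical kernel estimator of $f$ is
$$f_C(x)=\frac1n\sum_{i=1}^nk_h(x-X_i),\qquad k_h(x)=h^{-d}k(x/h).$$
When $S=[0,1]$, its primitive has bias $O(h^2)$ at interior points, and its variance is below that of the empirical distribution function by a term of order $h/n$ (Azzalini [4]). Near an end point, mass leaks out of $S$ and the bias of the primitive becomes of order $h$.

Schuster [21] restored the lost mass by reflecting the data. Zhang, Karunamuni and Jones [28] reflected a transformation of the data. For the distribution function, Almi and Sayah [3] obtained bias $O(h^2)$ near $1$ with
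$$F_G(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)+\frac1n\sum_{i=1}^nK\Big(\frac{x-\sigma(X_i)}h\Big),\qquad\sigma=2-g,\tag{1}$$
where $K$ is the primitive of $k$ and $g(1)=g'(1)=1$. Their conditions say that $\sigma$ fixes the boundary, exchanges its two sides, and preserves length at the boundary.

On an interval such a map is obvious. In higher dimensions its existence is the main difficulty. Mirror images are used on rectangles [12]. On irregular regions, Sole-Mari et al. [23] reflect through the nearest boundary point and compensate with weights. Pereira [20], working on nonlocal diffusion, builds reflections for $C^2$ domains and rescales them to preserve area. Other corrections for general supports change the kernel instead of the data [5, 18].

In geometry, Ahlfors [2] proved that quasicircles, which may be fractal, have bi-Lipschitz reflections. These distort area, so the reflected data have the wrong density. The extension theorem of Bonsante and Schlenker [7] preserves hyperbolic area, not Euclidean area. The Jacobian cannot be corrected by a direct appeal to Dacorogna and Moser [9], who need a regular boundary and a regular density. Indeed, a function bounded away from $0$ and $\infty$ need not be the Jacobian of any bi-Lipschitz map [8, 15].

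This paper asks which supports allow reflection at all. Section 2 gives the number of pseudo-observations needed on an arbitrary compact set (Theorem 2.1), constructs volume-preserving bi-Lipschitz reflections (Theorem 2.2), and extends the bias and variance properties of (1) to the supports that have them (Theorem 2.3). Section 3 contains examples, and Section 4 concludes.

## 2. Main results

We make the following assumptions.

- $A_1$: $S$ is compact with positive volume $|S|$. The density $f$ vanishes off $S$ and is Lipschitz on $S$. We put $\|f\|_L=\sup_S|f|+\operatorname{Lip}_S(f)$.
- $A_2$: $k$ is a continuous symmetric probability density that vanishes outside the unit ball.

Write
$$\Gamma=\partial S,\qquad\delta(y)=\operatorname{dist}(y,\Gamma),\qquad U_r=\{y\notin S:\delta(y)<r\}.$$
For a cube $Q$, let $\lambda Q$ be the open concentric cube dilated by $\lambda$. We use the Whitney decomposition of $\mathbb R^d\setminus S$ into dyadic cubes $Q_i$ of side $\ell_i$ [24, Ch. VI]. On $Q_i$ we have $\sqrt d\,\ell_i\le\delta\le5\sqrt d\,\ell_i$. On $2Q_i$ we have $\delta\asymp\ell_i$, so each $2Q_i$ meets a bounded number of the other doubled cubes. Constants $c,C$ may change from line to line.

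### 2.1. How many pseudo-observations are needed

A *rule* assigns measurably to each $z\in S$ a nonnegative measure $R(z,\cdot)$ on $\mathbb R^d\setminus S$. It represents the pseudo-observations generated by $z$, which may be weighted or random. Its *size* is $\sup_zR(z,\mathbb R^d)$. The corresponding estimator is
$$f_R(x)=\frac1n\sum_{i=1}^n\Big\{k_h(x-X_i)+\int k_h(x-y)R(X_i,dy)\Big\}.\tag{2}$$
A rule does not depend on the evaluation point $x$.

We call $m$ *sufficient* if, for every small $h$, some rule of size at most $m$ satisfies
$$\sup_{x\in S}|Ef_R(x)-f(x)|\le Ch\|f\|_L\quad\text{for all }f\text{ satisfying }A_1.\tag{3}$$
The rule may depend on $h$, but $C$ may not.

Given a continuous weight $w>0$ on $\mathbb R^d$, we look for a single rule with the following properties, for some $A,r>0$.

- $H_1$: $R(z,\cdot)$ is carried by $\{y:|y-z|\le A\delta(y)\}$.
- $H_2$: the measure $\int_SR(z,\cdot)w(z)\,dz$ has density $w$ on $U_r$.

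The *thickness* $\theta(S)$ is the supremum of the numbers $a\in[0,1]$ for which there are $\kappa,r_0>0$ with the following property: every ball $B(x,r)$ with $x\in S$ and $r\le r_0$ contains a ball $B'$ of radius at least $\kappa r$ such that $|S\cap B'|\ge a|B'|$.

Taking $B'$ to be a dyadic cube gives the same supremum. This is because either shape can be filled, up to an arbitrarily small fraction, by disjoint sets of the other shape and of comparable size.

**Theorem 2.1** (Number of reflections). *Assume $A_1$ and $A_2$.*

*(a) If $(1+m)\theta(S)>1$, then for each continuous $w>0$ there is a rule of size at most $m$ satisfying $H_1$ and $H_2$. It does not depend on $k$ or $h$, and for $w=1$ it satisfies (3). For $m=1$ it can be chosen to add the single point $\sigma(z)$ when $z$ lies in a Borel subset of $S$, and nothing otherwise, where $\sigma$ is injective and preserves $w\,dx$.*

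*(b) If $m$ is sufficient, then $(1+m)\theta(S)\ge1$.*

*Thus the infimum of the sufficient sizes is $1/\theta(S)-1$, with $1/0=\infty$.*

Reflection of Whitney cubes with some bounded overlap is familiar in extension theory [13, 22]. The point here is the exact overlap.

*Proof of (a).* Choose $a<\theta(S)$ with $a>0$ and $m'=(1-a)/a<m$. Call a dyadic cube $Q$ *good* if $|S\cap Q|\ge a|Q|$. Since $\theta(S)>0$,
$$|S\cap B(x,r)|\ge cr^d\qquad(x\in S,\ r\text{ small}).\tag{4}$$

There is an integer $p\ge3$ such that every small dyadic cube $T$ has a descendant of generation $p$ that is either good or at distance at least its own side from $S$. If $\frac12T$ meets $S$, this follows from the definition of $\theta$, because a good cube always has a good child. Otherwise take a descendant that has the centre of $T$ as a vertex.

Remove this descendant, repeat the operation in each remaining descendant of generation $p$, and continue for $j$ rounds. The part left has volume $\gamma|T|$, where $\gamma=(1-2^{-pd})^j$. A good cube satisfies $|Q\setminus S|\le m'|S\cap Q|$. Hence, if $T$ has side $\ell$,
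$$|T\cap U_{2^{-pj}\ell}|\le m'|S\cap T|+\gamma|T|.\tag{5}$$

Choose an integer $\nu$ with $5\sqrt d\,2^{-\nu}<2^{-pj}$. For each Whitney cube $Q_i$ meeting $U_r$, let $T_i$ be its ancestor of side $2^\nu\ell_i$. Let $B_i\supset T_i$ be a ball of radius $(2+\sqrt d)2^\nu\ell_i$ centred in $S$, and put $E_i=S\cap B_i$. Writing $w(E)=\int_Ew$, we claim that, for suitable $j$ and $r$,
$$\sum_{i\in I}w(Q_i)\le m\,w\Big(\bigcup_{i\in I}E_i\Big)\quad\text{for every finite }I.\tag{6}$$

Fix $\lambda>1$ with $\lambda m'<m$. Given $j$, take $r$ so small that (4) and (5) apply to all $B_i$ and $T_i$, and that $w$ varies by a factor at most $\lambda$ on each $T_i$. Let $T$ be maximal among the cubes $T_i$, $i\in I$, and let $\ell$ be its side. Every $Q_i\subset T$ with $i\in I$ lies in $U_{2^{-pj}\ell}$. The maximal cubes do not overlap. Summing (5) over them gives, with $E=\bigcup_{i\in I}E_i$,
$$\sum_{i\in I}w(Q_i)\le\lambda m'w(E)+C\gamma\Big|\bigcup_{i\in I}B_i\Big|\le(\lambda m'+C'\gamma)\,w(E).$$
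The last step uses Vitali's covering lemma and (4), and $C'$ does not depend on $j$. Choosing $j$ large, and then $r$ small, proves (6).

We now use the marriage theorem of Bollobás and Varopoulos [6]. In a nonatomic finite measure space, suppose that every finite subfamily of countably many sets $E_i$ has a union of measure at least the sum of the corresponding numbers $b_i\ge0$. Then there are disjoint sets $D_i\subset E_i$ of measure $b_i$.

Apply this to the sets $E_i\times[0,m]$, with the measure $w(z)\,dz\,ds$ and $b_i=w(Q_i)$. If $d_i(z)$ is the length of the section of $D_i$ over $z$, put
$$R(z,dy)=\sum_id_i(z)\frac{\mathbb 1_{Q_i}(y)w(y)}{w(Q_i)}\,dy.$$
This rule has size at most $m$ and satisfies $H_2$. It satisfies $H_1$ because $Q_i$ and $E_i$ both lie in $B_i$. For $m=1$, apply the marriage theorem to the sets $E_i$ themselves. Then map each $D_i$ onto $Q_i$, up to null sets, by an isomorphism of nonatomic standard measure spaces.

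Finally, let $\bar f$ be a Lipschitz extension of $f|_S$ to $\mathbb R^d$. For $x\in S$ and $h<r$, property $H_2$ gives
$$Ef_R(x)-k_h*\bar f(x)=\int_S\!\int k_h(x-y)\Big\{\frac{\bar f}w(z)-\frac{\bar f}w(y)\Big\}R(z,dy)\,w(z)\,dz.\tag{7}$$
In this integral $|y-z|\le A\delta(y)\le Ah$. Taking $w=1$ proves (3).

*Proof of (b).* For the rule used at bandwidth $h$, put
$$W(x,z)=k_h(x-z)+\int k_h(x-y)R(z,dy).$$
Apply (3) to the densities on $S$ proportional to $1$ and to $|z-x|$. Markov's inequality then gives, for $x\in S$ and $\Lambda>0$,
$$\int_{S\cap B(x,\Lambda h)}W(x,z)\,dz\ge1-Ch-C/\Lambda.\tag{8}$$
Since $W\le(1+m)\|k\|_\infty h^{-d}$, this implies (4).

Fix an integer $p$. Every small ball $B(x_0,r)$ centred in $S$ contains a dyadic cube $T$ of side $\ell\ge\kappa_pr$ whose descendants of generation $p$ all meet $S$. To see this, cover $B(x_0,r/2)$ by dyadic cubes of diameter between $r/8$ and $r/4$. If no such $T$ appeared in $j$ rounds, we could remove from each cube a descendant missing $S$ in every round. This would give
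$$|S\cap B(x_0,r/2)|\le C(1-2^{-pd})^jr^d,$$
which contradicts (4) for a fixed large $j$.

Choose a point $x_i\in S$ in each of these descendants of $T$. Put $s=2^{-p}\ell$ and $h=2^{-p/2}\ell$. Given $\varepsilon>0$, take $\Lambda$ large and $r$ small, so that the right side of (8) is at least $1-\varepsilon$.

For large $p$, continuity of $k$ gives $\sum_is^dk_h(x_i-y)\le1+\varepsilon$ for all $y$. Therefore
$$\sum_is^dW(x_i,z)\le(1+\varepsilon)(1+m).$$
Also for large $p$, at least a fraction $1-\varepsilon$ of the points satisfy $B(x_i,\Lambda h)\subset T$. Summing (8) over those points yields
$$(1-\varepsilon)^2|T|\le(1+\varepsilon)(1+m)|S\cap T|.$$
Since $\varepsilon$ is arbitrary, $\theta(S)\ge1/(1+m)$. □

Call $\Gamma$ *porous* if every small ball contains a ball of comparable radius that misses $\Gamma$.

**Corollary 2.1.** *If $\Gamma$ is porous, the following are equivalent: some finite size is sufficient; one volume-preserving measurable reflection satisfies (3); every small ball centred in $S$ contains a ball of comparable radius lying in $S$.*

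*Proof.* The last condition gives $\theta(S)=1$, so it implies the second, which implies the first. The first gives (4). By porosity and the removal argument above, $\{\delta<\varepsilon r\}$ fills a fraction of $B(x,r)$ that tends to $0$ with $\varepsilon$, uniformly. Hence $S\cap B(x,r/2)$ contains a point with $\delta\ge\varepsilon r$, for a fixed $\varepsilon>0$. □

**Remark 2.1.** The weight $w$ plays the role of the transformation in generalized reflection. Formula (7) also holds for signed kernels. It bounds the extra bias at the boundary by a constant times the oscillation of $\bar f/w$ on $B(x,(A+1)h)$. Thus $w$ only needs to match $\bar f$ locally, up to a constant factor.

### 2.2. Continuous reflections that preserve volume

The map in Theorem 2.1 is only measurable, whereas the map in (1) is a homeomorphism. A *continuous reflection* is a continuous involution $\sigma$ of an open neighbourhood $N$ of $\Gamma$ that fixes $\Gamma$ pointwise and exchanges $N\cap\operatorname{int}S$ with $N\setminus S$. We call it a *Lipschitz reflection* if it is Lipschitz. Being its own inverse, it is then bi-Lipschitz.

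Add the point $\sigma(X_i)$ to the sample whenever $X_i\in N\cap\operatorname{int}S$. The mean measure of the augmented sample, divided by $n$, is denoted by $f^\sigma$.

**Theorem 2.2** (Volume-preserving reflections). *For a compact set $S\subset\mathbb R^d$ of positive volume, the following are equivalent.*

*(i) There is a continuous reflection such that, for every Lipschitz density $f$ on $S$, the measure $f^\sigma$ has a Lipschitz density in a neighbourhood of $S$.*

*(ii) There is a Lipschitz reflection that preserves volume.*

*(iii) For each Lipschitz $w>0$ on $\mathbb R^d$, there is a Lipschitz reflection that preserves $w\,dx$.*

*If $d\le3$, they are equivalent to*

*(iv) There is a Lipschitz reflection,*

*and the reflection in (ii) can be chosen $C^\infty$ off $\Gamma$. If $S$ is a closed Jordan domain in the plane, they are equivalent to*

*(v) $\Gamma$ is a quasicircle: for all $x,y\in\Gamma$, one of the two arcs between them has diameter at most $C|x-y|$.*

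We need three lemmas. The first shows that one can always move away from $\Gamma$ without passing through a bottleneck.

**Lemma 2.1.** *Let $\sigma$ be a reflection with Lipschitz constant $L$. If $r=\delta(x)>0$ is small, then $x$ can be joined to a point with $\delta\ge2r$ by a path in*
$$B(x,(2L+3)r)\cap\{\delta>\varepsilon r\},\qquad\varepsilon=1/(2L+4).$$
*Moreover, $|\Gamma|=0$.*

*Proof.* Let $G$ be the component of this open set containing $x$, and suppose that $\delta<2r$ on $G$. On the ball, define
$$\psi(y)=y+\lambda(y)(\sigma(y)-y),$$
where $\lambda=\min\{1,\delta/(\varepsilon r)-1\}$ on $G$ and $\lambda=0$ elsewhere. The map $\psi$ is continuous. Since $|\sigma(y)-y|\le(L+1)\delta(y)$, it moves points by at most $2(L+1)r$. Brouwer's theorem, applied to $y\mapsto x+y-\psi(y)$, gives a point $y$ with $\psi(y)=x$. Necessarily $y\in G$.

If $\lambda(y)=1$, then $\sigma(y)=x$. This is impossible, because $G$ lies on one side of $\Gamma$. If $\lambda(y)<1$, then $\delta(y)<2\varepsilon r$, and so $r=\delta(x)\le(L+2)\delta(y)<r$. This is also impossible, and the path exists.

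Now iterate this construction from points arbitrarily near a given $z\in\Gamma$. It produces, at every small scale around $z$, a ball of comparable radius missing $\Gamma$. Thus $\Gamma$ has no Lebesgue density point. □

Call a function $\rho$ on $U_r$ *tame* if it is locally Lipschitz, lies between two positive constants, and $\delta|\nabla\rho|$ is bounded. The next lemma combines Moser's flow [17] with a solution of the divergence equation along chains of cubes, of the kind used for John domains (see [1]). Passing excess mass to ever larger cubes is analogous to the argument of Whyte [27].

**Lemma 2.2.** *Suppose that $S$ has a Lipschitz reflection, and let $\rho_0,\rho_1$ be tame on $U_r$. There is a bi-Lipschitz homeomorphism $\Phi$ of $\mathbb R^d$, equal to the identity on $S$, such that*
$$\rho_1(\Phi)\det D\Phi=\rho_0\quad\text{a.e. on some }U_{r'}.$$
*If $\rho_0,\rho_1$ are smooth, then $\Phi$ is smooth off $S$.*

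*Proof.* We first find a Lipschitz vector field $v$, vanishing outside $U_{r/2}$, with
$$|v|\le C\delta,\qquad|Dv|\le C,\qquad\operatorname{div}v=\rho_0-\rho_1\text{ on a smaller collar}.\tag{9}$$

Let $u$ be a Lipschitz function with integral zero and compact support in an open cube of side $\ell$, with $|u|+\ell|\nabla u|\le1$. Then $u$ is the divergence of a field supported in the cube, bounded by $C\ell$ and with derivative bounded by $C$. Indeed, take smooth bumps $\eta_j$ of integral one on the edges, and put
$$u_0=u,\qquad u_j=\eta_1(x_1)\cdots\eta_j(x_j)\int u\,dx_1\cdots dx_j.$$
The $j$th component of the field is the primitive of $u_{j-1}-u_j$ in $x_j$.

Let $I$ index the Whitney cubes of side at most a small number $r_1$. For $i\in I$, apply Lemma 2.1 four times, starting at the centre of $Q_i$. We reach a Whitney cube $Q_{i^+}$ of side at least $2\ell_i$, which we call the *successor* of $Q_i$. It is joined to $Q_i$ by a chain of boundedly many touching Whitney cubes, all of side comparable to $\ell_i$.

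Let $(\chi_i)$ be a smooth partition of unity subordinate to $(2Q_i)$, with $|\nabla\chi_i|\le C/\ell_i$. Let $\psi_i$ be a fixed bump, rescaled to $Q_i$ and of integral one. Put
$$\mu_i=\int(\rho_0-\rho_1)\chi_i,\qquad M_i=\sum_{j\preceq i}\mu_j,$$
where $j\preceq i$ means that $i$ is reached from $j$ by taking successors zero or more times. Sides at least double at each step, so all these $Q_j$ lie within $C\ell_i$ of $Q_i$. They do not overlap. Hence the sum converges absolutely and $|M_i|\le C\ell_i^d$.

Since $M_i=\mu_i+\sum_{j^+=i}M_j$, the coefficient of each $\psi_i$ with $i\in I$ cancels in
$$\sum_{i\in I}\big\{(\rho_0-\rho_1)\chi_i-\mu_i\psi_i\big\}+\sum_{i\in I}M_i(\psi_i-\psi_{i^+}).$$
This expression therefore equals $\rho_0-\rho_1$ on a collar. Each term of the first sum has integral zero in $2Q_i$. Each term of the second splits into boundedly many functions of integral zero in the doubled cubes of its chain, by inserting bumps in their overlaps.

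Solve the divergence equation for each piece as above. The fields attached to $i$ are supported within $C\ell_i$ of $Q_i$, in a region where $\delta\asymp\ell_i$. They have bounded overlap, so their sum satisfies (9).

Now put $\rho_s=(1-s)\rho_0+s\rho_1$ for $0\le s\le1$. By (9) and tameness, the fields $v/\rho_s$, extended by zero, are uniformly Lipschitz on $\mathbb R^d$. Their flow $\Phi_s$ is bi-Lipschitz, fixes $S$, and changes $\delta$ by a bounded factor. A trajectory starting in a small enough collar therefore stays where $\partial_s\rho_s+\operatorname{div}v=0$. By Liouville's formula, $\rho_s(\Phi_s)\det D\Phi_s$ is constant in $s$ for almost every such starting point. Take $\Phi=\Phi_1$. □

A general Lipschitz reflection need not have a tame Jacobian. The last lemma repairs this. It uses the finiteness method of Carleson, as developed by Tukia and Väisälä [25] and Kiikka [14].

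**Lemma 2.3.** *Let $d\le3$, let $\sigma$ be a Lipschitz reflection, and let $\varepsilon>0$. On some $U_r$ there is a smooth bi-Lipschitz map $u$ such that $|u-\sigma|\le\varepsilon\delta$ and $\delta|D^2u|$ is bounded.*

*Proof.* We use two classical facts about an open set $W\subset\mathbb R^d$ and a compact set $Z\subset W$.

- An embedding of a fixed neighbourhood of $Z$ that is close enough to the inclusion agrees near $Z$ with a homeomorphism of $W$, supported in that neighbourhood and as close to the identity as prescribed (Edwards and Kirby [10]).
- For $d\le3$, an embedding of $W$ in $\mathbb R^d$ that is a local diffeomorphism near $Z$ can be uniformly approximated by smooth embeddings agreeing with it near $Z$ (Moise [16], Munkres [19]).

Applying the first fact to $e^{-1}\circ u$, and then the second, gives the following statement.

$(*)$ *Let $e:W\to\mathbb R^d$ be an embedding, let $O$ be open with $Z\subset O\subset W$, and let $\varepsilon>0$. There is $\eta>0$ such that every smooth embedding $u$ of $O$ with $|u-e|\le\eta$ agrees on $Z$ with a smooth embedding $v$ of $W$ satisfying $|v-e|\le\varepsilon$.*

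By a finite covering argument, one $\eta$ works for all $e$ in a family that is compact in the uniform norm.

Consider the Whitney cubes that are small enough for their closed doubles to lie in $N$. Colour them with finitely many colours $1,\dots,M$, so that cubes of the same colour have disjoint doubles. Fix $2>\lambda_0>\dots>\lambda_M>1$. Let $O_q$ be the union of the cubes $\lambda_qQ_i$ of colour at most $q$.

We prove by induction on $q$ that, for every $\varepsilon>0$, there is a smooth bi-Lipschitz map $u$ on $O_q$ with
$$|u-\sigma|\le\varepsilon\delta,\qquad|D^ju|\le C_j\delta^{1-j}\quad(j\ge1).\tag{10}$$
The case $q=0$ is empty, and the case $q=M$ proves the lemma.

Let $O'$ be the union of the cubes $\lambda_qQ_i$ of colour less than $q$. For a cube $Q$ of colour $q$, put
$$W=2Q,\qquad O=O_{q-1}\cap2Q,\qquad Z=\overline{O'\cap\lambda_{q-1}Q}.$$
Rescale $Q$ to the unit cube. Rescale the target by the same factor, and move the image under $\sigma$ of the centre of $Q$ to $0$. Only finitely many pairs $(O,Z)$ occur, and the rescaled maps $\sigma_Q$ lie in a compact family of embeddings. Hence one $\eta$ works in $(*)$ for all of them. By induction, choose $u$ on $O_{q-1}$ so that its rescalings satisfy $|u_Q-\sigma_Q|\le\eta$.

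Fix a pair $(O,Z)$ and a function $\chi\in C_c^\infty(O)$ equal to one on $Z$. By (10), the pairs $(\sigma_Q,u_Q)$ are precompact in $C(\overline W)\times C^\infty(O)$. For each $(e,u_*)$ in their closure, $u_*$ is smooth and bi-Lipschitz, so $(*)$ supplies a map $v$. Whenever $(\sigma_Q,u_Q)$ is close enough to $(e,u_*)$, the map
$$v_Q=v+\chi\,(u_Q-u_*)$$
equals $u_Q$ on $Z$ and is within $2\varepsilon$ of $\sigma_Q$. It is bi-Lipschitz on $\lambda_{q-1}Q$, being a small $C^1$ perturbation of $v$ on a convex set. Finitely many such neighbourhoods cover the closure. The bi-Lipschitz constants and the derivatives of each order of the maps $v_Q$ on $\lambda_{q-1}Q$ are therefore bounded independently of $Q$.

Undo the rescaling. Use $u$ on $O'$ and $v_Q$ on each $\lambda_qQ$ of colour $q$. The definitions agree on overlaps, and the new map satisfies (10) with $C\varepsilon$ in place of $\varepsilon$, where $C$ depends only on $d$.

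It remains to check that the new map is bi-Lipschitz. There is $c>0$, independent of $\varepsilon$, such that two points of $O_q$ with $|x-y|\le c\max\{\delta(x),\delta(y)\}$ lie both in $O'$ or both in one cube $\lambda_{q-1}Q$ of colour $q$. For such pairs the bounds are already known. For all other pairs they follow from those for $\sigma$, once $\varepsilon$ is small. □

*Proof of Theorem 2.2.* Clearly (iii) implies (ii), and (ii) implies (iv). For a Lipschitz reflection, define the *folding map* $\phi:S\cup N\to S$ to be the identity on $S$ and $\sigma$ elsewhere. It is Lipschitz, since a segment joining the two sides meets $\Gamma$. Under (ii), $f^\sigma$ has density $f\circ\phi$, which gives (i).

*A correction step.* Suppose that $S$ has a Lipschitz reflection. Suppose also that $\Pi$ is a bi-Lipschitz embedding of a neighbourhood of $\Gamma$ that fixes $\Gamma$ and exchanges its sides, and that $J=|\det D\Pi|$ is tame on a collar. We show that (iii) holds.

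Apply Lemma 2.2 with $\rho_0=w$ and $\rho_1=(w\circ\Pi)J$. The map $\Psi=\Pi\circ\Phi$ satisfies $w(\Psi)|\det D\Psi|=w$ a.e. on some $U_{r'}$. Define a new reflection to be $\Psi$ on $U_{r'}\cup\Gamma$ and $\Psi^{-1}$ on $\Psi(U_{r'})$. Its domain is an open neighbourhood of $\Gamma$, by invariance of domain. It is an involution and preserves $w\,dx$. It is Lipschitz on each side together with $\Gamma$, and hence Lipschitz.

*(i) implies (iii).* Apply (i) to the uniform density. There is a Lipschitz function $J$ with $|\sigma(E)|=\int_EJ$ for Borel sets $E$ in a collar. Since $\Gamma\subset\overline{\operatorname{int}S}$, continuity gives $J=1$ on $\Gamma$. Thus $J\ge1/2$ on some $U_r$.

For general $f$, the density of $f^\sigma$ on $U_r$ is $(f\circ\sigma)J$. Taking $f$ proportional to $C+x_j$, for $j=1,\dots,d$, shows that $\sigma$ is Lipschitz on $U_r$, after decreasing $r$. The area formula gives $|\det D\sigma|=J\ge1/2$ a.e. there.

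So $\sigma$ is quasiconformal on each component of $U_r$. The inverse of a quasiconformal map belongs to $W^{1,d}_{\rm loc}$, and its derivative is a.e. the inverse matrix [26]. Here that matrix is bounded. It follows that, near $\Gamma$, the map $\sigma$ is locally Lipschitz off $\Gamma$ with a uniform constant. It is also continuous and fixes $\Gamma$. Cutting a segment at its first and last points in $\Gamma$ shows that $\sigma$ is Lipschitz near $\Gamma$. The correction step now applies with $\Pi=\sigma$.

*(iv) implies (iii) when $d\le3$.* Take $u$ from Lemma 2.3 with $\varepsilon<1/(2L)$. Near $\Gamma$, put $\Pi=u$ outside $S$ and $\Pi=\sigma$ on $S$. Since $\delta(\sigma(y))\ge\delta(y)/L$, this map exchanges the sides. For $y\notin S$ and $z\in S$ we have $|u(y)-\sigma(y)|\le\varepsilon|y-z|$, so $\Pi$ is bi-Lipschitz. Its Jacobian is tame, and the correction step applies. For $w=1$, the result is smooth off $\Gamma$.

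*(v) implies (iv).* Quasicircles are preserved by Möbius maps, and a quasicircle through $\infty$ has a reflection that is bi-Lipschitz in the plane [2, 11]. Such a reflection is also bi-Lipschitz in the chordal metric, as is every Möbius map. Send a point of $\Gamma$ to $\infty$, conjugate back, and restrict to a bounded invariant neighbourhood of $\Gamma$.

*(iv) implies (v).* It suffices to treat nearby points $x,y\in\Gamma$. Suppose that both arcs between them meet the circle of radius $2L^2|x-y|$ about $x$. Join two such intersection points, one on each arc, along the circle. The image of this path under $\phi$ stays at distance at least $2L|x-y|$ from $x$. The image of the segment $[x,y]$ stays within $L|x-y|$ of $x$. We obtain disjoint paths in a closed Jordan domain joining interlaced pairs of boundary points, which is impossible. □

### 2.3. The distribution function estimator

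Let $\sigma$ be as in Theorem 2.2(ii), with Lipschitz constant $L$ and folding map $\phi$. Choose $r>0$ with $\{\delta\le(L+1)r\}\subset N$. For $z\in S$, $t\in\mathbb R^d$ and $h\le r$, put
$$\alpha(z)=\tfrac12\big(1-\delta(z)/r\big)_+,\qquad D_t=\phi^{-1}\big(S\cap(-\infty,t]\big),\qquad G_t=k_h*\mathbb 1_{D_t}.$$
The estimator is
$$F_V(t)=\frac1n\sum_{i=1}^n\big\{(1-\alpha(X_i))G_t(X_i)+\alpha(X_i)G_t(\sigma(X_i))\big\},\tag{11}$$
where the second term is omitted when $\alpha(X_i)=0$. It shares each observation with its image, smooths, and folds the result back. Near the right end point of $[0,1]$, with $\sigma(z)=2-z$, it reduces to (1).

**Theorem 2.3** (Asymptotic properties). *Assume $A_1$, $A_2$ and condition (ii) of Theorem 2.2. Then $F_V$ is the distribution function of a probability measure on $S$, and*
$$\sup_{t\in\mathbb R^d}|\operatorname{Bias}(F_V(t))|\le C\|f\|_Lh^2.$$
*If the boundary of $(-\infty,t]$ contains an interior point of $S$ at which $f>0$, there is $c_t>0$ such that, for all small $h$,*
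$$\operatorname{Var}(F_V(t))\le\frac{F(t)(1-F(t))}n-c_t\frac hn.$$

*Proof.* All the smoothed mass lies in $S\cup N$, and $\phi$ carries it into $S$. This proves the first assertion.

Let $Y$ equal $\sigma(X_1)$ with conditional probability $\alpha(X_1)$, and $X_1$ otherwise. Since $\sigma$ preserves volume and $|\Gamma|=0$, the density $f^*$ of $Y$ is $(1-\alpha)f$ on $S$, $(\alpha f)\circ\sigma$ on $N\setminus S$, and zero elsewhere. Both expressions equal $f/2$ on $\Gamma$. Hence $f^*$ is Lipschitz on all of $\mathbb R^d$, with constant at most $C\|f\|_L$.

Since $\phi(Y)=X_1$, we have $P(Y\in D_t)=F(t)$. By symmetry of $k$,
$$\operatorname{Bias}(F_V(t))=\int_{D_t}\int_{D_t^c}k_h(x-y)\{f^*(y)-f^*(x)\}\,dy\,dx.$$
If the integrand is nonzero, then $x,y\in S\cup N$, $\phi(x)\le t$ and $\phi(y)\not\le t$. Some coordinate of $\phi(x)$ is then within $Lh$ of the same coordinate of $t$. Since $|\phi^{-1}(E)|\le2|E|$, these points $x$ fill a volume at most $Ch$. The difference in braces is at most $C\|f\|_Lh$, which proves the bias bound.

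The first summand in (11) is $E[G_t(Y)\mid X_1]$. With $\mu=EG_t(Y)=F(t)+O(h^2)$, it follows that
$$n\operatorname{Var}(F_V(t))\le\operatorname{Var}G_t(Y)=\mu(1-\mu)-\int G_t(1-G_t)f^*.$$
Under the stated condition, there is a ball inside $S$ on which $f^*\ge c>0$ and on which $D_t$ coincides with a half-space through the centre. On a smaller ball, $G_t(x)=K_j((t_j-x_j)/h)$, where $K_j$ is a marginal distribution function of $k$. The last integral is therefore at least a positive multiple of $h$. □

**Corollary 2.2.** *At each point $t$ covered by the variance bound, the choice $h=bn^{-1/3}$ with $b>0$ small gives, for large $n$, a mean squared error at most $F(t)(1-F(t))/n-cn^{-4/3}$. Here $b$ and $c>0$ may depend on $t$ and $f$.*

## 3. Examples

Table 1 applies the theorems to five supports.

**Table 1.** Reflection on several supports.

| Support | $\theta(S)$ | One measurable reflection satisfies (3) | Volume-preserving Lipschitz reflection |
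|---|---|---|---|
| Lipschitz domain, any $d$ | $1$ | yes | yes |
| von Koch snowflake | $1$ | yes | yes |
| Cardioid (inward cusp) | $1$ | yes | no |
| Spiral ribbon $S_a$ | $a$ | yes if $a>1/2$, no if $a<1/2$ | no |
| Outward cusp | $0$ | no, nor any finite number | no |

### 3.1. Supports with a Lipschitz reflection

Suppose that $S$ is locally the region under a Lipschitz graph. A partition of unity combines the graph directions into a smooth vector field transversal to $\Gamma$. Reflect along its flow by reversing the time measured from $\Gamma$. In coordinates that straighten the field, $\Gamma$ is the graph of a Lipschitz function $b$, and the reflection is $(x',s)\mapsto(x',2b(x')-s)$. Its Euclidean Jacobian has an absolute value that is Lipschitz and equals one on $\Gamma$. Condition (i) therefore holds in every dimension.

The snowflake curve is a quasicircle [11]. Its reflection can thus be made area-preserving, and Theorem 2.3 gives bias $O(h^2)$ although the boundary has infinite length. For both examples, iterating Lemma 2.1 inside $S$ gives $\theta(S)=1$.

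### 3.2. Supports without one

The cardioid contains interior balls of comparable radius at every point and every small scale, but it violates (v) at the cusp. The outward cusp $\{0\le x\le1,\ |y|\le x^2\}$ violates (4) at the origin.

For $0<a<1$, let $S_a$ be the closure of
$$\{\rho e^{2\pi is}:\ s\ge1,\ s\le1/\rho\le s+a\}.$$
At a small distance $\rho$ from the origin, its turns have width asymptotic to $a\rho^2$ and spacing asymptotic to $\rho^2$. The proportion of $S_a$ in a small ball crossing many turns tends to $a$. Balls centred at the origin therefore give $\theta(S_a)\le a$. A small ball centred in $S_a$ that crosses boundedly many turns contains a comparable ball inside the ribbon. Hence $\theta(S_a)=a$, and every value of the threshold in Theorem 2.1 occurs among Jordan domains. Adjacent turns violate (v).

## 4. Conclusions

The reflection method does not need a flat or smooth boundary. For measurable rules, the number of pseudo-observations required is governed by the thickness $\theta(S)$. For continuous reflections in dimension at most three, exact preservation of volume costs nothing beyond the existence of a bi-Lipschitz reflection. Among plane Jordan domains, this holds exactly for those bounded by quasicircles.

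Two cases remain undecided here. Theorem 2.1 makes no claim when $(1+m)\theta(S)=1$. We also have not proved that (iv) implies (ii) for $d\ge4$, where the approximation theorem used in Lemma 2.3 is not available.
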